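# A sharp gap in the size of representations of total convex cones, with applications to decision theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leonetti and Principi proved that, in a dual pair $(X,Y)$, every cone containing $0$ has the form
$$C=\{x\in X:\forall K\in\mathscr K,\ \exists y\in K,\ \langle x,y\rangle\ge 0\}.$$
We study how small $\mathscr K$ can be when $X$ is the dual of a separable Banach space $Y$ and $C$ is convex with $C\cup(-C)=X$. Either countably many sets suffice, or at least $\min\{\mathfrak u,\mathfrak d\}$ are needed, where $\mathfrak u$ and $\mathfrak d$ are the ultrafilter and dominating numbers. The first case occurs exactly when $C$ is a weak$^\star$ $G_\delta$ set, and we describe all such cones. For weak$^\star$ Borel cones, the lower bound in the second case rises to $\mathfrak d$.

Both bounds are attained, in ZFC, by preferences over lotteries on any uncountable compact metric space. For instance, the rule on $[0,1]$ which first minimizes the probability of $0$ and then maximizes the mean needs exactly $\mathfrak d$ sets of continuous utilities.

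## 1. Introduction

Call a cone $C$ in a real vector space $X$ *total* if $C\cup(-C)=X$. Total convex cones are the positive cones of complete linear preorders. Their algebraic structure was described in lexicographic terms by Hausner and Wendel [9] and by Klee [12], see also [4]. In decision theory, they encode the complete and transitive preferences over lotteries which satisfy the independence axiom [8]. The functionals in these descriptions are in general discontinuous.

Leonetti and Principi [13, Theorem 2.2], extending a theorem of Hara, Ok, and Riella [7, Theorem 1], gave a description which uses only continuous functionals. If $(X,Y)$ is a dual pair and $C\subseteq X$ is a cone containing $0$, then
$$C=\{x\in X:\forall K\in\mathscr K,\ \exists y\in K,\ \langle x,y\rangle\ge 0\}\tag{1}$$
for some family $\mathscr K$ of nonempty subsets of $Y$. They also characterized totality and convexity in terms of $\mathscr K$ [13, Theorems 3.1 and 3.2]. Their family has one member for each ray outside $C$, and we ask how far it can be reduced.

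A cone which is only convex, or only total, may need continuum many sets already in $\mathbf R^3$ (Remark 3.2). By contrast, a total convex cone in $\mathbf R^n$ needs at most $n$. One may therefore hope that countably many sets suffice under a separability assumption.

Our main result, Theorem 2.3, settles this when $X$ is the dual of a separable Banach space $Y$. A total convex cone with no countable representation needs at least $\min\{\mathfrak u,\mathfrak d\}$ sets. A countable representation exists precisely when the cone is lexicographic of countable length and its criteria belong to $Y$, except possibly a last one of the first Baire class. No measurability is assumed of the cone or of the sets $K$. The main difficulty is to exclude norm-dense cones, since the Baire category theorem is not available for so many sets.

In Section 3 we treat total convex cones with additional properties:

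1. Borel and $G_\delta$ cones (Theorem 3.1);
2. cones with a finite representation (Proposition 3.3);
3. cones in a separable Banach space paired with its dual (Corollary 3.4).

Section 4 concerns lotteries on a compact metric space. We compute the exact number of sets needed by every lexicographic expected utility with finitely many bounded Borel utilities (Theorem 4.2). We then show that our lower bounds are optimal, and that some Borel preferences need continuum many sets (Corollary 4.6).

The size of ordinary multi-utility representations has been studied, e.g., in [6] and [14, Lemma 5.3]. We know of no earlier lower bounds for (1). The cardinal $\min\{\mathfrak u,\mathfrak d\}$ enters through a known fact on interval partitions [3, 10] and a theorem of Aubrey [1].

## 2. Main Results

*Unless otherwise stated, $Y$ is a separable real Banach space, $X=Y'$, and topological notions in $X$ refer to $\sigma(X,Y)$.* The closed unit balls are $B_X$ and $B_Y$, so $B_X$ is compact and metrizable.

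We write $\omega=\{0,1,\dots\}$ and use three cardinals lying between $\aleph_1$ and $\mathfrak c=2^{\aleph_0}$, see [2]:

- $\mathfrak d$ is the least size of a subset of $\omega^\omega$ which is cofinal for eventual domination. It is also the least number of compact sets covering $\omega^\omega$.
- $\mathfrak u$ is the least size of a base of a free ultrafilter on $\omega$.
- $\mathfrak r$ is the least size of a family of infinite subsets of $\omega$ such that no single set splits each member into two infinite parts.

Both $\mathfrak u<\mathfrak d$ and $\mathfrak d<\mathfrak u$ are consistent with ZFC. Aubrey [1] proved that $\min\{\mathfrak r,\mathfrak d\}=\min\{\mathfrak u,\mathfrak d\}$.

A real function $f$ on a compact metrizable space is *Baire one* if it is the pointwise limit of a sequence of continuous functions. This holds if and only if all sets $\{f<c\}$ and $\{f>c\}$ are $F_\sigma$, and if and only if the restriction of $f$ to each nonempty closed set has a point of continuity [11, Section 24].

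**Definition 2.1.** For a cone $C$ containing $0$, let $\rho(C)$ be the least cardinality of a family $\mathscr K$ of nonempty subsets of $Y$ which satisfies (1). We allow the empty family, so $\rho(X)=0$.

Equivalently, (1) says that $X\setminus C=\bigcup_{K\in\mathscr K}D_K$, where
$$D_K:=\{x\in X:\forall y\in K,\ \langle x,y\rangle<0\}.$$

**Definition 2.2.** A cone $C$ is *tame* if there are a countable ordinal $\theta\geq 0$, vectors $(y_\alpha)_{\alpha<\theta}$ in $Y$, and a bounded sequence $(v_n)$ in $Y$ with the following property. Setting $V_\alpha:=\{x:\forall\beta<\alpha,\ \langle x,y_\beta\rangle=0\}$, the limit $\lim_n\langle x,v_n\rangle$ exists for all $x\in V_\theta$, and
$$X\setminus C=\bigcup_{\alpha<\theta}\{x\in V_\alpha:\langle x,y_\alpha\rangle<0\}\ \cup\ \{x\in V_\theta:\lim\nolimits_n\langle x,v_n\rangle<0\}.\tag{2}$$
If all $v_n$ are zero, we call $C$ the *lexicographic cone* of $(y_\alpha)_{\alpha<\theta}$.

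**Theorem 2.3.** *Let $C\subseteq X$ be a total convex cone. Then the following are equivalent:*

(i) $\rho(C)\le\aleph_0$;

(ii) $\rho(C)<\min\{\mathfrak u,\mathfrak d\}$;

(iii) *$C$ is tame.*

The proof requires several auxiliary results. The first is topological. The opening paragraph of its proof is the known argument on interval partitions, cf. [3, 10].

**Lemma 2.4.** *Let $Q_0,Q_1$ be dense subsets of a nonempty Polish space $P$, and let $\mathscr F$ be a cover of $P$ by fewer than $\min\{\mathfrak u,\mathfrak d\}$ closed sets. Then some member of $\mathscr F$ contains a nonempty compact set $L$ in which both $L\cap Q_0$ and $L\cap Q_1$ are dense.*

*Proof.* Let $E_i\subseteq 2^\omega$ be the set of sequences eventually equal to $i$. Call a closed subset of $2^\omega$ *thin* if it misses $E_0$ or $E_1$. We claim that a family $\mathscr G$ of fewer than $\min\{\mathfrak r,\mathfrak d\}$ thin sets does not cover $2^\omega$. If $G\in\mathscr G$ misses $E_i$, compactness gives, for each $n$, some $h_G(n)>n$ such that no element of $G$ is constantly $i$ on $[n,h_G(n))$. Since $|\mathscr G|<\mathfrak d$, there is an increasing $g$ with $g(n)>n$ such that, for each $G$, we have $g(n)>h_G(h_G(n))$ for infinitely many $n$. Set $n_0:=0$, $n_{k+1}:=g(n_k)$, and $J_k:=[n_k,n_{k+1})$. If such an $n$ lies in $J_k$, then
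$$[n,h_G(n))\subseteq J_k\quad\text{or}\quad[h_G(n),h_G(h_G(n)))\subseteq J_{k+1}.$$
Hence the set $A_G$ of those $k$ for which $J_k$ contains an interval $[m,h_G(m))$ is infinite. Since $|\mathscr G|<\mathfrak r$, some $R\subseteq\omega$ splits every $A_G$. The indicator of $\bigcup_{k\in R}J_k$ lies in no $G$, which proves the claim.

Now fix a complete metric on $P$. For each finite binary string $s$ with last digit $i$, choose $q_s\in Q_i$ so that $q_{si}=q_s$ and $q_{s(1-i)}$ is within $2^{-|s|}$ of $q_s$. Then $\phi(\xi):=\lim_n q_{\xi|n}$ defines a continuous map $2^\omega\to P$ with $\phi(E_i)\subseteq Q_i$.

By the claim, there is $F\in\mathscr F$ such that $G:=\phi^{-1}(F)$ cannot be covered by countably many thin sets. Remove from $G$ all relatively open subsets which can be so covered. By second countability, their union can be so covered as well. What remains is a nonempty compact set $G_0$, none of whose nonempty relatively clopen subsets is thin. So $E_0$ and $E_1$ are both dense in $G_0$, and $L:=\phi(G_0)$ works. ∎

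For the rest of the section, fix a total convex cone $C$ and a representing family $\mathscr K$ of size $\rho(C)$. Set $N:=X\setminus C$. Write $x\preceq x'$ if $x'-x\in C$. This is a complete preorder compatible with the linear structure, and $N=\{x:x\prec0\}$. For a set $A$, the notation $A\prec b$ means that $x\prec b$ for all $x\in A$. Two immediate facts will be used repeatedly:
$$X=N\cup(w-N)\quad\text{for all }w\in N,\tag{3}$$
$$\overline{D_K}+D_K\subseteq D_K\subseteq N\quad\text{for all }K\in\mathscr K.\tag{4}$$

A *leading functional* on a linear subspace $V\subseteq X$ is a nonzero linear map $f:V\to\mathbf R$ which is nonnegative on $C\cap V$. Such an $f$ is monotone for $\preceq$, and
$$\{f<0\}\subseteq N\cap V\subseteq\{f\le0\}.$$

**Lemma 2.5.** *Let $f$ be a leading functional on $V$, and let $F_K$ be the relative closure of $D_K\cap V$ in $V$.*

(a) *We have $f\le0$ on $F_K$ for all $K\in\mathscr K$.*

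(b) *If $\rho(C)<\min\{\mathfrak u,\mathfrak d\}$, then $f$ is Baire one on every compact metrizable subset of $V$.*

*Proof.* (a) Let $x\in F_K$ and pick $w\in D_K\cap V$. By (4), $f(x)+tf(w)\le0$ for all $t>0$. Let $t\to0$.

(b) Pick $e\in V$ with $f(e)=1$, and fix reals $c_0<c_1$. The relatively closed sets
$$c_1e+F_K\subseteq\{f\le c_1\}\quad\text{and}\quad c_0e-F_K\subseteq\{f\ge c_0\}\qquad(K\in\mathscr K)$$
cover $V$. By Lemma 2.4, there is no nonempty compact metrizable subset of $V$ in which $\{f<c_0\}$ and $\{f>c_1\}$ are both dense. Hence, for every nonempty compact metrizable $L\subseteq V$, the set
$$\overline{L\cap\{f<c_0\}}\cap\overline{L\cap\{f>c_1\}}$$
is nowhere dense in $L$. Each discontinuity point of $f|_L$ lies in such a set with $c_0,c_1$ rational. So $f|_L$ has a point of continuity. ∎

A *Banach subspace* is a linear subspace $T\subseteq X$ with a complete norm $\|\cdot\|_T\ge\|\cdot\|_X$. Boundedness in $T$, for sets and for functionals, refers to this norm. Norm-closed subspaces of $T$ inherit it.

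**Lemma 2.6.** *Let $f$ be a bounded leading functional on a Banach subspace $T$. Suppose that:*

(a) *some bounded sequence in $\ker f$ converges in $\sigma(X,Y)$ to a point of $T\setminus\ker f$;*

(b) *$\ker f$ has a bounded leading functional.*

*Then $\rho(C)\ge\mathfrak d$ and $C$ is not $G_\delta$. Moreover,* (a) *holds whenever $T$ is a closed subspace of $X$ and $f$ is not $\sigma(X,Y)$-continuous.*

*Proof.* Let $w_n\to w_\omega$ be the sequence in (a). After multiplying by a scalar, we may assume that $f(w_\omega)>0$ and $\|w_n\|_T\le1$ for all $n\le\omega$. Let $g$ be the functional in (b), and pick $e\in\ker f$ with $g(e)<-\|g\|$. Let $\omega+1$ be the one-point compactification of $\omega$, and define
$$\Phi:(\omega+1)^\omega\to T,\qquad\Phi(\xi):=e+\sum_{j\in\omega}2^{-j-1}w_{\xi(j)}.$$
The series converges uniformly in norm, so $\Phi$ is continuous for $\sigma(X,Y)$.

If $\xi\in\omega^\omega$, then $\Phi(\xi)\in\ker f$ and $g(\Phi(\xi))<0$, so $\Phi(\xi)\in N$. If $\xi\notin\omega^\omega$, then $f(\Phi(\xi))>0$. By Lemma 2.5(a), the sets $\Phi^{-1}(F_K)$ are compact subsets of $\omega^\omega$, and they cover it. Hence $\rho(C)\ge\mathfrak d$. Also, $\Phi^{-1}(N)=\omega^\omega$ is not $\sigma$-compact, so $N$ is not $F_\sigma$.

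For the last assertion, $\ker f$ is not closed. By the Krein–Šmulian theorem, neither is $B_X\cap\ker f$. Since $B_X$ is metrizable and $T$ is closed, (a) follows. ∎

Call a Banach subspace $S$ *wild* if it is separable and $N\cap S$ is dense in it, both with respect to $\|\cdot\|_S$. In this case, for every $b\in S$, the sets $\{x\in S:x\prec b\}$ and $\{x\in S:x\succ b\}$ are norm-dense in $S$.

**Lemma 2.7.** *Suppose that a Banach subspace $T$ meets $N$ and has no bounded leading functional. Then each $t\in T$ belongs to a wild norm-closed subspace of $T$.*

*Proof.* A proper convex cone with nonempty interior lies in a closed half-space through $0$. Hence $C\cap T$ has empty norm interior in $T$, that is, $N\cap T$ is norm-dense. In countably many steps we can build a countable $\mathbf Q$-linear subspace $Q\ni t$ of $T$, each of whose points is a norm limit of points of $N\cap Q$. The closure of $Q$ in $T$ is wild. ∎

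The next two results are the core of the argument. The first shows that, if $\rho(C)$ is small, every wild space contains another one which is order bounded in it.

**Lemma 2.8.** *Suppose that $\rho(C)<\min\{\mathfrak u,\mathfrak d\}$. Let $S$ be wild and let $E\subseteq S$ be countable. Then there are a wild $T\subseteq S$ with $\|\cdot\|_T\ge\|\cdot\|_S$, and vectors $t\in T$ and $b\in S$, such that $E\prec t$ and $T\prec b$.*

*Proof.* In this proof $S$ carries its norm topology. Let $\mathscr F$ be the family of closures in $S$ of the nonempty sets $D_K\cap S$. Its members are convex and cover $N\cap S$. If $F$ is the closure of $D_K\cap S$, choose $b_F\in-(D_K\cap S)$. By (4),
$$F\prec b_F.$$
Fix $w\in N\cap S$. By (3), the closed sets $F$ and $w-F$, with $F\in\mathscr F$, cover $S$.

*Step 1: every countable subset of $S$ has a strict upper bound in $S$.* Otherwise there is a cofinal sequence $0\preceq e_0\preceq e_1\preceq\cdots$ in $S$. In the $n$-th member of a countable base of nonempty open sets, choose $q_n^0\succ e_n$ and $q_n^1\prec-e_n$. The sets $Q_i:=\{q_n^i:n\in\omega\}$ are disjoint and dense. Each $F$ contains only finitely many points of $Q_0$, and each $w-F$ only finitely many points of $Q_1$. So the set $L$ given by Lemma 2.4 is a finite subset of $Q_0$ or of $Q_1$. This is impossible, since it meets both.

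*Step 2: for each $x\in S$ there is $F\in\mathscr F$ with $x\prec b_F$.* Otherwise every $F$ misses the dense set $\{x'\in S:x'\succ x\}$, and every $w-F$ misses the dense set $\{x'\in S:x'\prec w-x\}$. This contradicts Lemma 2.4.

Applying Step 2 to the larger of $x$ and $-x$, we see that the closed convex sets
$$(b_F+G)\cap(-b_F-H),\qquad F,G,H\in\mathscr F,\tag{5}$$
cover $S$. The set in (5) is bounded above by $b_F+b_G$ and below by $-b_F-b_H$.

*Step 3: an order bounded Banach subspace.* Let $Q\supseteq E$ be a countable dense $\mathbf Q$-linear subspace of $S$. By Step 1, pick $z\in S$ with $Q\prec z$. By Lemma 2.4, one of the sets (5) contains a nonempty compact set $L$ in which both $L\cap(Q+z)$ and $L\cap(Q-z)$ are dense. The same set contains the compact set $A:=\overline{\mathrm{co}}(L)$. Hence $-b_0\preceq A\preceq b_0$ for some $b_0\in S$.

Let $T_0:=\mathrm{span}(A)$, normed by a multiple of the gauge of $\mathrm{co}(A\cup-A)$ which dominates $\|\cdot\|_S$. Since $\mathrm{co}(A\cup-A)$ is compact, $T_0$ is a Banach subspace. By Step 1 applied to $\{nb_0:n\in\omega\}$, there is $b\in S$ with $T_0\prec b$. Pick $t\in L\cap(Q+z)$. Then $Q\prec t$. In particular, $E\prec t$ and $-t\in N$.

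*Step 4: a wild subspace of $T_0$ containing $t$.* If $T_0$ has no bounded leading functional, we conclude by Lemma 2.7. Otherwise, let $f$ be one. The $\mathbf Q$-linear space $Q\cap T_0$ is bounded above by $t$, so $f$ vanishes on it. Therefore
$$f=f(t)\ \text{ on }L\cap(Q+z),\qquad f=-f(t)\ \text{ on }L\cap(Q-z).$$
The norm topology and $\sigma(X,Y)$ agree on the compact set $L$. By Lemma 2.5(b), $f|_L$ has a point of continuity, which forces $f(t)=0$.

Thus $f$ vanishes on $\mathrm{co}(L\cap(Q+z))$, which is dense in $A$. But $f$ does not vanish on $A$, and $A$ is bounded in $T_0$. So condition (a) of Lemma 2.6 holds. Since $\rho(C)<\mathfrak d$, the space $\ker f$ has no bounded leading functional. It contains $t$ and $-t\in N$, so Lemma 2.7 applied to $\ker f$ gives $T$. ∎

**Proposition 2.9.** *If $\rho(C)<\min\{\mathfrak u,\mathfrak d\}$, then there is no wild subspace.*

*Proof.* Suppose that $S_*$ is wild, and fix $w\in N\cap S_*$. For a linear subspace $T$, consider the linear space
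$$I(T):=\{x\in X:\exists t\in T,\ -t\preceq x\preceq t\}\supseteq T.$$
For $i\in\{0,1\}$, call a triple $(S,T,q)$ *$i$-good* if:

- $T\subseteq S$ are wild, $\|\cdot\|_T\ge\|\cdot\|_S$, and $w\in I(T)$;
- $q\in X$ and $I(T)\prec(-1)^iq$;
- there are vectors $h\in S$ with $\|h\|_S$ arbitrarily small and $q+h\in I(T)$.

*Claim. If $S$ is wild, $p,w\in I(S)$, $i\in\{0,1\}$, and $\varepsilon>0$, then there is an $i$-good triple $(S,T,p+h)$ with $h\in S$ and $\|h\|_S<\varepsilon$.*

Indeed, pick $e\in S$ with $\pm p,\pm w\preceq e$. Let $E\ni e$ be a countable symmetric norm-dense subset of $S$. Lemma 2.8 gives $T$ and $b\in S$ with $E\cup\{p,w\}\subseteq I(T)\prec b$. As $S$ is wild, there is $h\in S$ with $\|h\|_S<\varepsilon$ and $(-1)^ih\succ b+e$. Then $(-1)^i(p+h)\succ b$. Lastly, $(p+h)+(x-h)\in I(T)$ for all $x\in E$, and $\|x-h\|_S$ can be made arbitrarily small. This proves the claim.

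We now attach an $i$-good triple $(S_s,T_s,q_s)$ to each finite binary string $s$ with last digit $i$. For $|s|=1$, apply the claim to $S_*$ and $p=0$. Suppose that $s$ ends with $i$ and has its triple. Give $si$ the same triple. For $s':=s(1-i)$, choose $p\in I(T_s)$ with $p-q_s\in S_s$ and $\|p-q_s\|_{S_s}<2^{-|s|}$, and apply the claim to $T_s$, $p$, $1-i$, and $2^{-|s|}$. This gives
$$S_{s'}=T_s,\qquad q_{s'}\in I(T_s),\qquad\|q_{s'}-q_s\|_{S_s}<2^{1-|s|}.\tag{6}$$

Along each branch, the spaces $S_s$ decrease and their norms increase. By completeness, $\phi(\xi):=\lim_nq_{\xi|n}$ defines a norm-continuous map $2^\omega\to X$, and $\phi(\xi)\in q_s+S_s$ whenever $\xi$ extends $s$.

Let $s$ end with $i$, and set $\eta:=siii\cdots$. Any $\xi\neq\eta$ which extends $s$ has an initial segment $s'=si\cdots i(1-i)$. By (6), $\phi(\xi)\in q_{s'}+T_s\subseteq I(T_s)$. Therefore
$$I(T_s)\prec(-1)^i\phi(\eta),\qquad\text{and}\quad\phi(\xi)\in I(T_s)\ \text{ for all }\xi\ne\eta\text{ extending }s.\tag{7}$$

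By (3), the closures of the sets $\phi^{-1}(D_K)$ and $\phi^{-1}(w-D_K)$, with $K\in\mathscr K$, cover $2^\omega$.

Suppose that the closure of $\phi^{-1}(D_K)$ contains $\eta=s000\cdots$, where $s$ ends with $0$. Then $\phi(\eta)\in\overline{D_K}$, while $\phi(\eta)\succ0$. So $\phi(\xi)\in D_K$ for some $\xi\ne\eta$ extending $s$. By (4), $\phi(\eta)\prec-\phi(\xi)\in I(T_s)$, against (7).

Similarly, suppose that the closure of $\phi^{-1}(w-D_K)$ contains $\eta=s111\cdots$, where $s$ ends with $1$. Then $w-\phi(\eta)\in\overline{D_K}$, while $w-\phi(\eta)\succ0$. So $w-\phi(\xi)\in D_K$ for some $\xi\ne\eta$ extending $s$. By (4), $-\phi(\eta)\prec\phi(\xi)-2w\in I(T_s)$, again against (7).

Thus each member of the cover misses either the eventually $0$ sequences or the eventually $1$ sequences. This contradicts Lemma 2.4. ∎

We also need a result of Odell and Rosenthal [15]: *an element of the bidual of a separable Banach space $W$ which is Baire one on the weak$^\star$ compact unit ball of $W'$ is the weak$^\star$ limit of a sequence in $W$.*

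**Lemma 2.10.** *The cone $C$ is tame provided that:*

(a) *there is no wild subspace;*

(b) *$\rho(C)<\mathfrak d$ or $C$ is $G_\delta$;*

(c) *every leading functional on a closed subspace $V\subseteq X$ is Baire one on $V\cap B_X$.*

*Proof.* Choose vectors $y_\alpha\in Y$ recursively, for as long as possible, so that $y_\alpha$ restricts to a leading functional on the space $V_\alpha$ of Definition 2.2. Each $y_\alpha$ lies outside the closed span of its predecessors. Since $Y$ is separable, the process stops at a countable ordinal $\theta$. Then $N\setminus V_\theta$ is the union over $\alpha<\theta$ in (2). If $V:=V_\theta$ misses $N$, take $v_n=0$.

Otherwise, by (a) and Lemma 2.7, $V$ has a bounded leading functional $f$. It is not $\sigma(X,Y)$-continuous, for then it would extend to an element of $Y$ and the process would go on. By (b) and Lemma 2.6, $\ker f$ has no bounded leading functional. By (a) and Lemma 2.7, $\ker f$ misses $N$. Hence $N\cap V=\{f<0\}$.

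Now $V$ is the dual of $W:=Y/\overline{\mathrm{span}}\{y_\alpha:\alpha<\theta\}$. By (c) and [15], $f$ is the pointwise limit on $V$ of a sequence in $W$. This sequence is bounded by the uniform boundedness principle, so it lifts to a bounded sequence $(v_n)$ in $Y$. ∎

*Proof of Theorem 2.3.* (i) ⟹ (ii). This holds because $\mathfrak u$ and $\mathfrak d$ are uncountable.

(ii) ⟹ (iii). Apply Lemma 2.10, using Proposition 2.9 for (a) and Lemma 2.5(b) for (c).

(iii) ⟹ (i). Let $Y_\alpha:=\mathrm{span}\{y_\beta:\beta<\alpha\}$. The set of index $\alpha$ in (2) equals $D_K$ for $K=y_\alpha+Y_\alpha$. For $k\ge1$, let
$$K_k:=\{v_n:n\ge k\}+\tfrac1kB_Y+Y_\theta.$$
If $x\in D_{K_k}$, then $x\in V_\theta\setminus\{0\}$ and $\lim_n\langle x,v_n\rangle\le-\|x\|/k<0$. Conversely, each point of the last set in (2) lies in $D_{K_k}$ for all large $k$. So countably many sets represent $C$. ∎

## 3. Cones with additional properties

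We begin with a topological characterization of countable representability, and a better bound for Borel cones. We use Hurewicz's theorem [11, Theorem 21.18]: *a Borel subset of a compact metrizable space which is not $F_\sigma$ contains a relatively closed copy of $\omega^\omega$.*

**Theorem 3.1.** *Let $C\subseteq X$ be a total convex cone. Then the following are equivalent:*

(i) $\rho(C)\le\aleph_0$;

(ii) *$C$ is $G_\delta$;*

(iii) *$C$ is Borel and $\rho(C)<\mathfrak d$.*

*Proof.* (i) ⟹ (ii), (iii). By Theorem 2.3, $N$ is the union of the countably many closed sets
$$\{x\in V_\alpha:\langle x,y_\alpha\rangle\le-1/k\}\quad\text{and}\quad\{x\in V_\theta:\forall n\ge k,\ \langle x,v_n\rangle\le-1/k\}.$$

(ii) or (iii) ⟹ (i). By Theorem 2.3, it suffices to check conditions (a) and (c) of Lemma 2.10.

For (a) we use the standard Pettis argument. Suppose that $S$ is wild, and give it its norm topology. The convex set $A:=N\cap S$ is Borel in $S$, and it is nonmeager by (3). So it is comeager in some nonempty open set $U$. For each $x\in U$, the set $A\cap(2x-A)$ is comeager in $U\cap(2x-U)\ni x$, hence nonempty. By convexity, $x\in A$. Thus $U\subseteq A$, although $-A$ is dense and disjoint from $A$. This is a contradiction.

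For (c), let $f$ be a leading functional on a closed subspace $V$, and pick $e\in V$ with $f(e)=1$. By Lemma 2.5(a),
$$\{f<c\}=\bigcup_{r\in\mathbf Q,\,r<c}\big(re+(N\cap V)\big)=\bigcup_{r\in\mathbf Q,\,r<c}\ \bigcup_{K\in\mathscr K}(re+F_K).$$
Under (ii), the first union shows that this set is $F_\sigma$. Under (iii), $B_X\cap\{f<c\}$ is Borel and is a union of fewer than $\mathfrak d$ compact sets. It then contains no relatively closed copy of $\omega^\omega$, so it is $F_\sigma$. Since $\{f>c\}=-\{f<-c\}$, condition (c) follows. ∎

**Remark 3.2.** Neither totality nor convexity can be dropped in Theorem 3.1. In $\mathbf R^3$, let $\Gamma:=\{x:x_3=(x_1^2+x_2^2)^{1/2}>0\}$. The cone $\{x:x_3>(x_1^2+x_2^2)^{1/2}\}\cup\{0\}$ is convex, the cone $\mathbf R^3\setminus\Gamma$ is total, and both are $G_\delta$. A convex set disjoint from either cone meets at most one ray of $\Gamma$. So both have $\rho=\mathfrak c$.

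**Proposition 3.3.** *Let $C\subseteq X$ be a total convex cone and $n\in\omega$. Then $\rho(C)=n$ if and only if $C$ is the lexicographic cone of $n$ linearly independent vectors of $Y$. In this case, every linear functional on $X$ which vanishes on $M:=C\cap(-C)$ belongs to $Y$.*

*Proof.* Suppose that $\mathscr K$ is a finite representing family of least size, and pick $z_K\in K$ for each $K\in\mathscr K$. The common kernel of the $z_K$ misses $N$, so it is contained in $M$. Hence $\operatorname{codim}M\le\rho(C)$, and every linear functional vanishing on $M$ is a linear combination of the $z_K$.

By Theorem 2.3, $C$ is tame. The limit functional in (2) vanishes on $M\subseteq V_\theta$, so it extends to an element of $Y$. Thus $C$ is a lexicographic cone. Discard each $y_\alpha$ which vanishes on $V_\alpha$. The remaining vectors are linearly independent with common kernel $M$, so there are finitely many.

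Finally, if $C$ is the lexicographic cone of $m$ independent vectors, then the sets $y_\alpha+Y_\alpha$ give $\rho(C)\le m=\operatorname{codim}M\le\rho(C)$. ∎

In the dual pair $(X,X')$, no discontinuous last criterion can occur.

**Corollary 3.4.** *Suppose instead that $X$ is a separable Banach space and $Y=X'$. For a total convex cone $C\subseteq X$, the following are equivalent:*

(i) $\rho(C)\le\aleph_0$;

(ii) $\rho(C)<\min\{\mathfrak u,\mathfrak d\}$;

(iii) *$C$ is norm-Borel;*

(iv) *$C$ is the lexicographic cone of a countable well-ordered family in $Y$.*

*Proof.* As before, (iv) implies (i) and (iii), and (i) implies (ii). The proof of Proposition 2.9, including the parts of the lemmas it uses, needs only that $X$ is a Banach space and that $Y\subseteq X'$ separates points. So there is no wild subspace under (ii). The Pettis argument gives the same under (iii).

By Lemma 2.7 and the Hahn–Banach theorem, the recursion in Lemma 2.10 continues until $V_\theta$ misses $N$. The ordinal $\theta$ is countable, because the $V_\alpha$ are strictly decreasing closed subsets of a separable metric space. ∎

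## 4. Applications in Decision Theory

Let $Z$ be a nonempty compact metric space, and let $\Delta(Z)$ be the set of Borel probability measures on $Z$ with the topology of weak convergence. An *affine weak order* is a complete and transitive relation $\mathcal R$ on $\Delta(Z)$ which satisfies the independence axiom:
$$(p,q)\in\mathcal R\iff(tp+(1-t)r,\ tq+(1-t)r)\in\mathcal R$$
for all $p,q,r\in\Delta(Z)$ and $t\in(0,1)$. Let $\rho(\mathcal R)$ be the least size of a family $\mathscr U$ of nonempty subsets of $\mathrm C(Z)$ such that
$$(p,q)\in\mathcal R\iff\forall U\in\mathscr U,\ \exists u\in U,\ \mathbf E_p[u]\ge\mathbf E_q[u].$$

Take for $Y$ the quotient of $\mathrm C(Z)$ by the constants, so that $X$ is the space of signed measures of total mass zero. As in [13, Example 4.1], we have $(p,q)\in\mathcal R$ if and only if $p-q$ belongs to the cone
$$C:=\{t(p'-q'):t\ge0,\ (p',q')\in\mathcal R\}.$$
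It is total by completeness and convex by transitivity. Clearly $\rho(\mathcal R)=\rho(C)$, and $\rho(C)\le|X|\le\mathfrak c$ by [13, Theorem 2.2].

It is classical that the closed affine weak orders are the expected utility orders with a continuous utility [5]. The next result identifies the $G_\delta$ ones.

**Corollary 4.1.** *For an affine weak order $\mathcal R$ on $\Delta(Z)$, the following are equivalent:*

(i) $\rho(\mathcal R)\le\aleph_0$;

(ii) $\rho(\mathcal R)<\min\{\mathfrak u,\mathfrak d\}$;

(iii) *$\mathcal R$ is Borel in $\Delta(Z)^2$ and $\rho(\mathcal R)<\mathfrak d$;*

(iv) *$\mathcal R$ is $G_\delta$ in $\Delta(Z)^2$;*

(v) *$\mathcal R$ compares $p$ and $q$ lexicographically by the expectations of a countable well-ordered family of continuous utilities, and then by the sign of $\lim_n(\mathbf E_p[v_n]-\mathbf E_q[v_n])$. Here $(v_n)$ is a bounded sequence in $\mathrm C(Z)$ for which the limit exists whenever all the earlier comparisons are ties.*

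*Proof.* The continuous map $\pi(p,q):=p-q$ sends the compact space $\Delta(Z)^2$ onto $2B_X$, and $\mathcal R=\pi^{-1}(C)$. So $\mathcal R$ is $G_\delta$, or Borel, whenever $C$ is. If $\mathcal R$ is $G_\delta$, then $N\cap2B_X$ is $\sigma$-compact, and hence so is $N$. If $\mathcal R$ is Borel, then $N\cap2B_X$ and $C\cap2B_X$ are analytic, so $C$ is Borel by Souslin's theorem. Now apply Theorems 2.3 and 3.1. ∎

For lexicographic expected utility of finite length, we obtain exact values.

**Theorem 4.2.** *Let $u_1,\dots,u_n$, with $n\geq1$, be bounded Borel functions on $Z$ which are linearly independent modulo the constants. Let $\mathcal R$ rank lotteries by the lexicographic order of $(\mathbf E_p[u_1],\dots,\mathbf E_p[u_n])$. Then:*

(i) *$\rho(\mathcal R)=n$ if all the $u_j$ are continuous;*

(ii) *$\rho(\mathcal R)=\aleph_0$ if $u_1,\dots,u_{n-1}$ are continuous and $u_n$ is discontinuous and Baire one;*

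(iii) *$\rho(\mathcal R)=\mathfrak d$ in every other case.*

*Proof.* The functionals $f_j(\mu):=\int u_j\,d\mu$ on $X$ are bounded, Borel, and linearly independent.

We first show that $\rho(C)\le\mathfrak d$. The Borel set
$$N_j:=\{\mu\in B_X:f_1(\mu)=\dots=f_{j-1}(\mu)=0,\ f_j(\mu)<0\}$$
is a continuous image of $\omega^\omega$, hence a union of $\mathfrak d$ nonempty compact sets $L$. Each $\mu\in A:=\overline{\mathrm{co}}(L)$ is the barycenter of a probability measure $m$ on $L$ [16, Section 1]. The identity
$$\int u\,d\mu=\int_L\Big(\int u\,d\nu\Big)\,dm(\nu)$$
extends from continuous $u$ to bounded Borel $u$ by dominated convergence. Hence $A\subseteq N_j$.

Let $K:=\{y\in Y:\forall\mu\in A,\ \langle\mu,y\rangle<0\}$. If $x\in C$, then the closed ray $\{tx:t\ge0\}$ misses the compact convex set $A$. Strong separation gives $y\in K$ with $\langle x,y\rangle\ge0$. Thus $K\ne\emptyset$ and $L\subseteq D_K\subseteq N$. These sets $K$ represent $C$, so $\rho(C)\le\mathfrak d$. By Theorem 3.1, either $\rho(C)\le\aleph_0$ or $\rho(C)=\mathfrak d$.

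Proposition 3.3 gives (i), and shows that $\rho(C)$ is infinite if some $u_j$ is discontinuous. In case (ii), $u_n$ is the pointwise limit of a bounded sequence of continuous functions. So $C$ is tame and $\rho(C)=\aleph_0$.

For (iii), suppose that $\rho(C)\le\aleph_0$ and that $u_k$ is the first discontinuous utility. We must show that $k=n$ and that $u_k$ is Baire one. The space $V:=\bigcap_{i<k}\ker f_i$ is closed, and $f_k$ is a leading functional on it. Choose $e_1,\dots,e_k\in X$ biorthogonal to $f_1,\dots,f_k$, and fix $z_0\in Z$. The map
$$\psi(z):=\delta_z-\delta_{z_0}-\sum_{i<k}\big(u_i(z)-u_i(z_0)\big)e_i$$
is continuous from $Z$ to $V$, and $f_k\circ\psi=u_k-u_k(z_0)$. By Lemma 2.5(b), $u_k$ is Baire one. Moreover, $f_k|_V$ is discontinuous. If $k<n$, then $f_{k+1}$ is a bounded leading functional on $V\cap\ker f_k$, and Lemma 2.6 gives $\rho(C)\ge\mathfrak d$. Hence $k=n$. ∎

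**Example 4.3.** Let $Z=[0,1]$. Consider an agent who first minimizes the probability of the prize $0$ and then maximizes the mean. Here $u_1=\mathbf 1_{(0,1]}$ and $u_2(z)=z$, so $\rho(\mathcal R)=\mathfrak d$. If the two priorities are exchanged, then $\rho(\mathcal R)=\aleph_0$.

In the next two examples $Z$ is uncountable, and we identify $2^\omega$ with a closed subset of $Z$.

**Example 4.4.** Extend the $n$-th coordinate of $2^\omega$ to a continuous $v_n:Z\to[0,1]$. Let $\mathcal V$ be a free ultrafilter on $\omega$ with a base $\mathcal B$ of size $\mathfrak u$, and rank lotteries by $\lim_{n\to\mathcal V}\mathbf E_p[v_n]$. As in the proof of Theorem 2.3, the sets
$$\{v_n:n\in A\}+\tfrac1kB_Y\qquad(A\in\mathcal B,\ k\ge1)$$
represent $C$. The leading functional $f(\mu):=\lim_{n\to\mathcal V}\int v_n\,d\mu$ is not Baire one on $\{\delta_z-\delta_{z_0}:z\in2^\omega\}$, where $z_0=000\cdots$. Indeed, it takes the value $i$ whenever $z$ is eventually $i$. By Lemma 2.5(b),
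$$\min\{\mathfrak u,\mathfrak d\}\le\rho(\mathcal R)\le\mathfrak u.$$

**Example 4.5.** Rank lotteries by their atomic mass $\sum_zp(\{z\})$. This is Choquet's example of an affine Borel function which violates the barycentric formula, see [16]. The functional $f(\mu):=\sum_z\mu(\{z\})$ is leading on $X$. Fix an atomless $\lambda\in\Delta(Z)$ and $z_0\in Z$, and put $p:=(\lambda+\delta_{z_0})/2$. Then $p-\delta_z\in N$ for all $z$. So, if $\mathscr K$ represents $C$, the closed sets
$$Z_K:=\{z\in Z:p-\delta_z\in\overline{D_K}\}$$
cover $Z$. An uncountable $Z_K$ would carry an atomless probability $\nu$. As $\overline{D_K}$ is closed and convex, it would contain $p-\nu$. But $f(p-\nu)=1/2$, against Lemma 2.5(a). Hence every $Z_K$ is countable, and $\rho(\mathcal R)=\mathfrak c$.

It follows that neither our lower bounds nor the upper bound given by [13] can be improved.

**Corollary 4.6.** *Let $Z$ be an uncountable compact metric space. The least uncountable value of $\rho$ is $\min\{\mathfrak u,\mathfrak d\}$ among all affine weak orders on $\Delta(Z)$, and it is $\mathfrak d$ among the Borel ones. In both classes the largest value is $\mathfrak c$.*

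*Proof.* The lower bounds are in Corollary 4.1. The indicator of a countable dense subset of $2^\omega$ is Borel and not Baire one. By Theorem 4.2, its expected utility order has $\rho=\mathfrak d$. This settles the Borel case, and the general case when $\mathfrak d\le\mathfrak u$. When $\mathfrak u<\mathfrak d$, Example 4.4 has $\rho=\mathfrak u$. The last assertion follows from Example 4.5. ∎

The results of [13, Section 4] allow any separable metric prize space, whereas the classification above is proved only for compact ones. Lower bounds do pass to larger prize spaces, since a representation restricts to the lotteries on any compact subset.
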